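# A SHORT CONVERGENCE PROOF FOR THE ASTRAL ℓ∞-TRUST-REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence theorem of Xu and Burke for ASTRAL, a trust-region method for box constrained optimization. The hypotheses are theirs: a Lipschitz gradient and bounded positive definite model Hessians. The proof rests on the observation that, without re-starts, the squared stationarity measure minus a fixed multiple of the objective never decreases. This one-step inequality replaces the usual argument that passes from a limit inferior to a limit. The theorem is then extended to runs with re-starts. For such runs, convergence of the iterates and finite identification of the active constraints follow under non-degeneracy, second-order sufficiency, and uniform positive definiteness of the reduced model Hessians.

## 1. INTRODUCTION

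In [15], Xu and Burke introduced ASTRAL, an active set trust-region method for minimizing a smooth function $f$ over a box. Their main global result [15, Theorem 4] assumes that $\nabla f$ is Lipschitz, that the positive definite model Hessians are bounded, and that re-starts are switched off. It states that the method stops at a stationary point, or drives $f$ to $-\infty$, or drives the stationarity measure $\pi_k$ to zero. In this paper we give a simpler proof of that theorem under the same hypotheses.

Results of this type are usually proved in two stages. The first, which goes back to Powell [10], shows that $\liminf \pi_k=0$. The second, due to Thomas [14] and to Shultz, Schnabel, and Byrd [12], rules out oscillation. It selects an iterate at which $\pi_k$ is large and follows the sequence until it leaves a ball or $\pi_k$ crosses a lower threshold. It then compares the length of this stretch with the decrease in $f$. This is the method of [5, Theorem 6.4.6], [9, Theorem 4.6], and [15]. It remains in use in the recent work of Antil [1, Theorem 4.6] and of Rieussec and Bastin [11, Theorem 2.4]. Curtis, Lubberts, and Robinson [6] avoid the second stage, but they do so by making the radius proportional to the gradient norm, which gives a different algorithm.

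We keep the algorithm and replace the second stage by the inequality

$$\pi_k^2-\pi_{k+1}^2\le C\,\big(f(x^k)-f(x^{k+1})\big),$$

which takes two lines to prove. It says that $\pi_k^2-Cf(x^k)$ is non-decreasing. Hence $\pi_k$ has a limit whenever $f(x^k)$ converges, and it remains only to see that this limit is zero. No subsequences, exit times, or sums over stretches of iterations are needed. The summability of the radii [15, Lemma 3] also drops out.

The inequality, Lemma 2 below, is a one-step form of the estimate that the exit-time argument of [9, 12, 15] obtains over many steps. We know of no earlier use of it for trust-region methods. The idea of showing that a quantity tends to zero by first showing that a power of it converges is older. It underlies Tao's alternative to Barbălat's lemma [13] (see also [7]), and a version for stochastic gradients appears in [2, Corollary 4.12]. The other two ingredients, Lemmas 1 and 3, are standard estimates (see [5, 10]), which we prove in full. Our argument depends on the Lipschitz hypothesis of [15], whereas the classical second stage can be carried out with a uniformly continuous gradient.

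Section 2 states the algorithm. Section 3 proves the global theorem and extends it to runs with re-starts. Section 4 uses this extension to give a short proof of the main local result [15, Theorem 9], under its non-degeneracy, second-order, and positive definiteness hypotheses. Rates of convergence and the solution of the subproblems are not discussed. No result from the references is used in the proofs.

We write $\partial_i f$ for the $i$th partial derivative, $e_i$ for the $i$th coordinate vector, and $x_{\mathcal A}$ for the subvector of $x$ indexed by $\mathcal A$. The Euclidean projection onto a closed convex set $S$ is $P_S$. The tangent and normal cones to $S$ at $x$ are $T_S(x)$ and $N_S(x)$, and "ri" denotes relative interior.

## 2. ASTRAL

The problem is

$$\mathcal P\qquad \text{minimize } f(x)\quad\text{over}\quad \Omega=\{x\in\mathbb R^n \mid l\le x\le u\}.$$

Here $f$ is twice continuously differentiable, $\Omega$ is nonempty, and bounds may be infinite. For $x\in\Omega$ put

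$$p(x)=P_\Omega(x-\nabla f(x))-x .$$

The first-order stationary points of $\mathcal P$ are the zeros of $p$. The *binding set* $\mathcal B(x)$ consists of the indices $i$ for which

$$x_i=l_i \text{ and } \partial_if(x)>0,\qquad\text{or}\qquad x_i=u_i \text{ and } \partial_i f(x)<0,\qquad\text{or}\qquad l_i=u_i .$$

Since $P_\Omega$ clips each coordinate to its interval,

$$p_i(x)\text{ lies between } 0 \text{ and } -\partial_if(x),\qquad\text{and}\qquad p_i(x)=0\ \text{ for } i\in\mathcal B(x).\tag{1}$$

We abbreviate $f_k=f(x^k)$, $g^k=\nabla f(x^k)$, $p^k=p(x^k)$, and $\pi_k=\|p^k\|_\infty$. Each iterate comes with an arbitrary symmetric positive definite matrix $B_k$. The algorithm of [15], with its subproblem written in the full space, is as follows.

**The ASTRAL Algorithm**

**Step 0:** Take $x^0\in\Omega$, $\hat\delta_0>0$, $\tau_0\ge0$, and parameters
$$0<\beta_0<\beta_1<\beta_2<1,\qquad 0<\sigma_1<\sigma_2<1\le\sigma_3,\qquad 0<\gamma<1 .$$
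Put $\delta_0=\min\{\max_i(u_i-l_i),\hat\delta_0\}$ and $k=0$.

**Step 1:** Stop if $\pi_k=0$. If the test $\pi_k\le\tau_k$ is passed, put $\tau_{k+1}=\gamma\tau_k$. If it is passed and $\mathcal B(x^k+p^k)\ne\mathcal B(x^k)$, *re-start*: put $x^{k+1}=x^k+p^k$ and $\delta_{k+1}=\delta_k$, and increase $k$ by one. Continue with Step 2.

**Step 2:** Let $\bar s^k$ minimize $m_k(s)=(g^k)^Ts+\frac12s^TB_ks$ subject to
$$x^k+s\in\Omega,\qquad \|s\|_\infty\le\delta_k,\qquad s_i=0\ \text{ for } i\in\mathcal B(x^k).$$
Put $q_k=m_k(\bar s^k)$ and $r_k=(f(x^k+\bar s^k)-f_k)/q_k$.

**Step 3:** If $r_k\ge\beta_0$, *accept* the step and put $x^{k+1}=x^k+\bar s^k$. Otherwise *reject* it and put $x^{k+1}=x^k$. Put $\tau_{k+1}=\tau_k$.

**Step 4:** Put
$$\delta_{k+1}=\begin{cases}\sigma_1\delta_k,& r_k<\beta_0,\\ \sigma_2\delta_k,&\beta_0\le r_k<\beta_1,\\ \delta_k,&\beta_1\le r_k<\beta_2,\\ \min\{\sigma_3\delta_k,\delta_0\},& r_k\ge\beta_2 .\end{cases}$$

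**Step 5:** Increase $k$ by one and go to Step 1.

Every index $k$ is thus either a re-start or a *trust-region iteration*, and each re-start is followed by a trust-region iteration. When $\tau_0=0$ there are no re-starts.

Two conventions concern only the case $\tau_0>0$. First, the algorithm also stops if a re-start lands on a stationary point, since $r_k$ would be undefined there. Second, when the test is passed without a re-start, Steps 1 and 3 assign different values to $\tau_{k+1}$. Our proofs hold for either value.

In a run that does not stop, $\pi_k>0$ and $0<\delta_k\le\delta_0$ for all $k$. The radius is reduced only when $r_k<\beta_1$, and $\delta_{k+1}\ge\sigma_1\delta_k$ always.

## 3. GLOBAL CONVERGENCE

Throughout this section we assume the two hypotheses of [15, Theorem 4].

**A1.** $\|B_k\|_2\le M$ for all $k$, where $M\ge1$.

**A2.** $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y\in\Omega$.

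Put $K=2+nL$. Clipping is non-expansive in the $\infty$-norm, so A2 gives, for $x,y\in\Omega$,

$$\|p(x)-p(y)\|_\infty\le2\|x-y\|_\infty+\|\nabla f(x)-\nabla f(y)\|_\infty\le K\|x-y\|_\infty .\tag{2}$$

Integrating $\nabla f$ along the segment from $x$ to $y$ gives

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+K\|y-x\|_\infty^2 .\tag{3}$$

The next three lemmas concern a run that does not stop, with any $\tau_0\ge0$.

**Lemma 1.** *At every trust-region iteration,*
$$-q_k\ge\frac{1}{2M}\,\pi_k\min\{\pi_k,\delta_k\}.$$

*Proof.* Choose $i$ with $|p^k_i|=\pi_k$, and let $t=\min\{\pi_k,\delta_k\}/M$. By (1), $i\notin\mathcal B(x^k)$. Since $t\le\min\{\pi_k,\delta_k\}$, the step $s=t\operatorname{sign}(p_i^k)\,e_i$ is feasible in Step 2. By (1) again, $(g^k)^Ts\le-t\pi_k$. Hence $q_k\le-t\pi_k+\frac12Mt^2\le-\frac12t\pi_k$. □

**Lemma 2.** *Let $C=4KM/\beta_0$. At every trust-region iteration,*
$$f_{k+1}\le f_k\qquad\text{and}\qquad \pi_k^2-\pi_{k+1}^2\le C(f_k-f_{k+1}).\tag{4}$$

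*Proof.* If the step is rejected, then $x^{k+1}=x^k$. If it is accepted, then $f_k-f_{k+1}\ge-\beta_0q_k>0$. Moreover, $\pi_k-\pi_{k+1}$ is at most $\pi_k$, and by (2) it is at most $K\delta_k$. Therefore, by Lemma 1,
$$\pi_k^2-\pi_{k+1}^2\le2\pi_k(\pi_k-\pi_{k+1})\le2K\pi_k\min\{\pi_k,\delta_k\}\le-4KMq_k\le C(f_k-f_{k+1}).\qquad\square$$

**Lemma 3.** *If $\inf_k\pi_k>0$, then infinitely many trust-region iterations decrease $f$ by at least a fixed positive amount.*

*Proof.* Choose $\epsilon\in(0,\delta_0]$ with $\pi_k\ge\epsilon$ for all $k$. Then $\min\{\pi_k,\delta_k\}\ge\epsilon\delta_k/\delta_0$, so Lemma 1 gives $-q_k\ge c\delta_k$ with $c=\epsilon^2/(2M\delta_0)$. By (3) and the positive definiteness of $B_k$,
$$f(x^k+\bar s^k)-f_k\le q_k+K\delta_k^2,\qquad\text{and so}\qquad r_k\ge1-K\delta_k/c .$$
The radius can therefore be reduced only when it exceeds $\eta=(1-\beta_1)c/K$. By induction, $\delta_k\ge\underline\delta=\min\{\delta_0,\sigma_1\eta\}$ for all $k$. Each rejection multiplies the radius by $\sigma_1<1$, so infinitely many steps must be accepted. Each of them decreases $f$ by at least $\beta_0c\,\underline\delta$. □

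These lemmas yield the main theorem.

**Theorem 4** ([15, Theorem 4]). *Suppose that A1 and A2 hold and that $\tau_0=0$. Then ASTRAL stops at a first-order stationary point of $\mathcal P$, or $f(x^k)\downarrow-\infty$, or $p^k\to0$.*

*Proof.* Suppose that the first two alternatives fail. By (4), $f_k$ decreases to a finite limit and $\pi_k^2-Cf_k$ is non-decreasing. Hence $\pi_k$ has a limit in $[0,\infty]$. If this limit were not zero, then $\inf_k\pi_k>0$, and Lemma 3 would give $f_k\to-\infty$. □

A re-start may increase $f$. This increase is absorbed by adding a multiple of $\tau_k^2$ to the objective, after which the same proof applies.

**Corollary 5.** *Suppose that A1 and A2 hold, and let $\tau_0\ge0$ be arbitrary. Then ASTRAL stops at a first-order stationary point of $\mathcal P$, or $f(x^k)\to-\infty$, or $p^k\to0$. In particular, if an infinite run has a cluster point, then $p^k\to0$ and every cluster point is stationary.*

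*Proof.* Suppose that the run is infinite, and put
$$h_k=f_k+\frac{K+1}{1-\gamma^2}\,\tau_k^2 .$$
At a trust-region iteration, $h_k-h_{k+1}\ge f_k-f_{k+1}$. At a re-start we have $\pi_k\le\tau_k$ and $\tau_{k+1}=\gamma\tau_k$, while $(g^k)^Tp^k\le0$ by (1). So (3) gives
$$h_k-h_{k+1}\ge(K+1)\tau_k^2-K\pi_k^2\ge\pi_k^2 .$$
Since $C\ge1$, it follows that (4) holds for every $k$ with $h$ in place of $f$.

If $h_k\to-\infty$, then $f_k\to-\infty$. Otherwise $h_k$ converges, and so $\pi_k$ has a limit in $[0,\infty]$. A nonzero limit would force $h_k\to-\infty$ by Lemma 3, so the limit is zero. The last assertion follows from the continuity of $f$ and $p$. □

## 4. LOCAL CONVERGENCE

For a point $\bar x\in\Omega$, let $\mathcal A=\mathcal B(\bar x)$ and let $\mathcal I$ be the complementary set of indices. The additional hypotheses of [15, Theorem 9] are the following.

**A3** (Non-degeneracy). $-\nabla f(\bar x)\in\operatorname{ri}N_\Omega(\bar x)$.

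**A4** (Second-order sufficiency). $d^T\nabla^2f(\bar x)d>0$ whenever $d\neq0$ and $d_{\mathcal A}=0$.

**A5** (Uniform positive definiteness). For some $\rho>0$ and all $k$, $d^TB_kd\ge\rho\|d\|_2^2$ whenever $d_{\mathcal A}=0$.

The cone $N_\Omega(\bar x)$ is a product of intervals, so A3 says that

$$\partial_if(\bar x)\ \begin{cases}>0&\text{if }\bar x_i=l_i<u_i,\\ <0&\text{if }\bar x_i=u_i>l_i,\\ =0&\text{if }l_i<\bar x_i<u_i .\end{cases}\tag{5}$$

In particular, $\mathcal A$ is then the set of indices at which $\bar x$ meets a bound. The *projected gradient* is $\nabla_\Omega f(x)=P_{T_\Omega(x)}(-\nabla f(x))$.

The first lemma is a coordinate version, for boxes, of the identification theory of Burke and Moré [3]. The second, and the way it is used, follow the pattern of Moré and Sorensen [8, Lemma 4.10]; see also [4].

**Lemma 6.** *Assume A3 and A4. There is a compact neighborhood $V$ of $\bar x$ relative to $\Omega$ such that, for all $x\in V$,*

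(a) $p(x)_{\mathcal A}=(\bar x-x)_{\mathcal A}$ *and* $p(x)_{\mathcal I}=-\nabla f(x)_{\mathcal I}$;

(b) $\mathcal B(x)=\{i\in\mathcal A\mid x_i=\bar x_i\}$;

(c) $\nabla_\Omega f(x)=p(x)$ *if* $x_{\mathcal A}=\bar x_{\mathcal A}$;

(d) $p(x)=0$ *if and only if* $x=\bar x$.

*Proof.* Coordinates with $l_i=u_i$ satisfy (a)–(c) trivially. For the others, (5) shows that the following strict inequalities hold at $x=\bar x$, and hence for all nearby $x$.

- If $\bar x_i=l_i$, then $\partial_if(x)>0$, $x_i-\partial_if(x)<l_i$, and $x_i<u_i$.
- If $\bar x_i=u_i$, then $\partial_if(x)<0$, $x_i-\partial_if(x)>u_i$, and $x_i>l_i$.
- If $i\in\mathcal I$, then both $x_i$ and $x_i-\partial_if(x)$ lie in $(l_i,u_i)$.

These give (a) and (b). If $x_{\mathcal A}=\bar x_{\mathcal A}$, they also show that projecting $-\nabla f(x)$ onto $T_\Omega(x)$ annihilates the coordinates in $\mathcal A$ and keeps those in $\mathcal I$. This is (c).

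For (d), note that $p(\bar x)=0$ by A3. Conversely, suppose that $p(x)=0$ and put $d=x-\bar x$. By (a), $d_{\mathcal A}=0$ and $\nabla f(x)_{\mathcal I}=\nabla f(\bar x)_{\mathcal I}=0$. Therefore
$$0=d^T(\nabla f(x)-\nabla f(\bar x))=d^T\nabla^2f(\bar x)d+o(\|d\|_2^2).$$
By A4, this forces $d=0$ once $V$ is small enough. □

**Lemma 7.** *Assume A1, A3, and A5. If $x^k\to\bar x$ along an infinite set $J$ of indices, then $x^{k+1}\to\bar x$ along $J$.*

*Proof.* Put $s^k=x^{k+1}-x^k$. Along the re-starts in $J$, we have $s^k=p^k\to p(\bar x)=0$. Along the trust-region iterations in $J$, the pairs $(s^k,B_k)$ are bounded and $m_k(s^k)\le0$. Any cluster point $(s,B)$ of these pairs has $B$ positive semidefinite, $\bar x+s\in\Omega$, and
$$\sum_i\partial_if(\bar x)\,s_i+\tfrac12s^TBs\le0 .$$
By (5), every term on the left is non-negative, so every term is zero. Using (5) again, $s_{\mathcal A}=0$. Passing to the limit in A5 now gives $\rho\|s\|_2^2\le s^TBs=0$. Hence $s^k\to0$ along $J$. □

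The next theorem contains [15, Theorem 9], where $\bar x$ is taken to be a cluster point of a particular subsequence.

**Theorem 8.** *Suppose that A1 and A2 hold and that $\tau_0>0$. Let $\bar x$ be any cluster point of an infinite run of ASTRAL. Then $\bar x$ is a first-order stationary point of $\mathcal P$. If A3–A5 also hold, then $x^k\to\bar x$, only finitely many re-starts occur, $x^k_{\mathcal A}=\bar x_{\mathcal A}$ for all large $k$, and $\nabla_\Omega f(x^k)\to0$.*

*Proof.* By Corollary 5, $p^k\to0$ and $\bar x$ is stationary. Assume A3–A5, take $V$ from Lemma 6, and consider the infinite set $J=\{k\mid x^k\in V\}$. Since $V$ is compact and $\bar x$ is the only zero of $p$ in $V$, we have $x^k\to\bar x$ along $J$. By Lemma 7, $k+1\in J$ for all large $k\in J$. Thus $J$ contains all large integers, and $x^k\to\bar x$.

Choose $k_0$ so that $x^k$ and $x^k+p^k$ lie in $V$ for all $k\ge k_0$. For such $k$, parts (a) and (b) of Lemma 6 give
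$$(x^k+p^k)_{\mathcal A}=\bar x_{\mathcal A},\qquad \mathcal B(x^k+p^k)=\mathcal A,\qquad\text{and}\qquad \mathcal B(x^k)=\mathcal A\iff x^k_{\mathcal A}=\bar x_{\mathcal A}.\tag{6}$$

The test in Step 1 is passed at some $k\ge k_0$. Otherwise $\tau_k$ would be a positive constant from $k_0$ on, while $\pi_k\to0$ and Step 1 is executed infinitely often. At this $k$, (6) shows that either $x^k_{\mathcal A}=\bar x_{\mathcal A}$ already, or a re-start occurs and gives $x^{k+1}_{\mathcal A}=\bar x_{\mathcal A}$.

Finally, suppose that $x^k_{\mathcal A}=\bar x_{\mathcal A}$ for some $k\ge k_0$. By (6), $k$ is not a re-start, and Step 2 leaves the coordinates in $\mathcal B(x^k)=\mathcal A$ fixed. Hence $x^{k+1}_{\mathcal A}=\bar x_{\mathcal A}$. By induction, the equality persists and no further re-start occurs. Lemma 6(c) then gives $\nabla_\Omega f(x^k)=p^k$ for all large $k$, and $p^k\to0$. □
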